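# The Minimax Rate of Worst-Case Offline Reinforcement Learning under Arbitrary Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of worst-case offline reinforcement learning (RL) under single-policy realizability. The existing sample complexity bound is $O(C^2B^2H^4\epsilon^{-2}\ln(N/\delta))$. Here $C$ is the truncated concentrability coefficient of the policy class, $B$ bounds the weight functions, $H$ is the effective horizon and $N$ is the number of candidates. Under the same assumptions, we show that the minimax sample complexity is $\Theta(CBH^3\epsilon^{-2}\ln(N/\delta))$. This is a special case of a result in which $C$ may be infinite: we give matching upper and lower bounds for every shape of coverage, attained by one algorithm that does not know the shape. The algorithm also reduces the dependence on the function approximation error from square-root to linear. The lower bound holds even when an optimal policy has constant concentrability.

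## 1 Introduction

Offline RL learns a policy from a fixed batch of transitions. If the batch misses part of the environment, the value of a policy may not be identifiable. Miyaguchi (2024) proposed to maximize instead its *worst-case value* over all environments consistent with the data distribution. The accompanying algorithm, WMRL, has sample complexity $O(\epsilon^{-2})$ for any data support, and requires only that the functions associated with one optimal policy be realizable.

However, the guarantee of WMRL still depends on coverage. It scales with the largest ratio $C$ between the state visitation of any candidate policy and the data distribution on its support. This coefficient can be huge, and it can be infinite when the state space is infinite. It was left open what happens in that case, and no lower bound was given.

We resolve these questions with two results, summarized in Table 1.

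i) We develop *worst-case tournament RL* (WTRL). Its guarantee (Theorem 6.1) is stated through a *coverage modulus*, which always exists. When $C$ is finite, it improves the sample complexity of WMRL by a factor of order $CBH$ and is linear in the approximation errors.

ii) We prove a lower bound (Theorem 6.2) that matches the realizable guarantee up to an absolute constant, simultaneously in the modulus and all the other parameters. It also shows that $C$ cannot be replaced by the concentrability coefficient of the realizable optimal policy.

**Table 1: Suboptimality bounds under the realizability assumption of Miyaguchi (2024).** Values are of order $H$, $B,C\ge1$, $L=\ln(N/\delta)$, and constants are omitted. The function $\mathcal E_\psi$ is defined in Eq. (2), and $\epsilon_{\mathcal V}$ is the $L^1$ approximation error of the value class. The linear cost in the second row comes with an additive $\ln\ln n$ in $L$. See Appendix A for details.

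| Method | Coverage of candidate policies | Realizable bound | Optimal? | Cost of $\epsilon_{\mathcal V}$ |
|---|---|---|---|---|
| WMRL | $C<\infty$ | $CBH^2\sqrt{L/n}$ | no | $CB^{3/2}H^2\sqrt{\epsilon_{\mathcal V}}$ |
| WTRL | $C<\infty$ | $\sqrt{CBH^3L/n}$ | **yes** | $CBH\epsilon_{\mathcal V}$ |
| WTRL | **any modulus $\psi$** | $H\,\mathcal E_\psi(BHL/n)$ | **yes** | $B\epsilon_{\mathcal V}$ inside $\mathcal E_\psi$ |

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 introduces coverage moduli and reduces the problem to an $L^2$ bound on the action gap. Section 5 constructs the potential used to compare two candidates. Section 6 gives the algorithm and both bounds, and Section 7 discusses limitations.

## 2 Related Work

Guarantees under single-policy realizability go back to Zhan et al. (2022) and Chen and Jiang (2022), who use regularization and an action gap, respectively. Uehara et al. (2023) estimate the optimal action value in $L^2$ at rate $n^{-1/4}$, using the weight of an optimal policy restarted from the data distribution. Mao (2023) combines this estimator with a known covering distribution. Liu et al. (2026) obtain the rate $\epsilon^{-2}$ under a gap or for a regularized objective. The closest work is Miyaguchi (2024), whose problem and assumptions we adopt. Truncated environments appear earlier in Yin and Wang (2021).

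Selection by pairwise tests is classical (Birgé, 2006) and was brought to value functions by Xie and Jiang (2021). The method closest to ours is that of van der Laan et al. (2026). They evaluate a fixed, covered policy using pairwise differences as critics, quadratic penalties, and the contraction of the Bellman operator under occupancy weighting (cf. Tsitsiklis and Van Roy, 1997). We share these three ideas. Our critic differs in two ways. It is one-sided, which handles policy optimization and transitions that leave the support. It is also curved in both value functions, which gives a per-sample version of the total-variance argument of Azar et al. (2013). Our concentration step uses offsets in the manner of Liang et al. (2015).

Our lower bound hides structure in a large state space, following Foster et al. (2022). Liu et al. (2026) use this device with nearly tied actions to show that single-policy coverage and Bellman completeness do not suffice. Xi and Xie (2026) hide an exit rate to prove an $\Omega(H^2\epsilon^{-2}\ln(1/\delta))$ bound under completeness and constant state-action concentrability. We use both ties and hidden exits, while keeping the weight function realizable and matching a prescribed modulus.

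## 3 Preliminaries

For a function $g$ of states and actions, write $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. The norm of $L^p(\nu)$ is $\|\cdot\|_{p,\nu}$.

**Environment and data.** The MDP $\mathcal M$ has a countable state space $\mathcal S$, a finite action space $\mathcal A$, rewards in $[0,1]$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Policies are maps $\mathcal S\to\Delta(\mathcal A)$.

The data are $n$ independent records $(s,a,r,s')$, where $s\sim\mu$, $a\sim\beta(\cdot|s)$ and $(r,s')$ is drawn from $\mathcal M$. Neither $\mu$ nor $\beta$ is known. We write $\mathbb E$ for the expectation over a record and $\hat{\mathbb E}$ for the sample mean. Let $\mathcal S_\mu=\operatorname{supp}(\mu)$, let $\mu'$ be the law of $s'$, and let $\bar\mu=\mu+\gamma\mu'$.

**Worst-case value.** In the *truncated environment*, every pair outside $\operatorname{supp}(\mu\beta)$ ends the process with zero reward. Let $\tilde J(\pi)$ be $1-\gamma$ times the expected discounted return there, and let $\tilde J^*=\max_\pi\tilde J(\pi)$. This is the worst-case value (Miyaguchi, 2024, Theorem 4.1).

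The optimal value functions of the truncated environment satisfy $\tilde v^*=0$ outside $\mathcal S_\mu$, and $\tilde q^*(s,a)=\mathbb E[r+\gamma\tilde v^*(s')\,|\,s,a]$ on $\operatorname{supp}(\mu\beta)$. Let $\tilde d^\pi$ be its normalized discounted state visitation. On $\mathcal S_\mu$, put $\tilde w^\pi=\tilde d^\pi/\mu$, so that $\mathbb E[\tilde w^\pi(s)]\le1$. With the *gap* $\Gamma^\pi(s)=\tilde v^*(s)-\tilde q^*(s,\pi)$, the performance difference lemma reads

$$\tilde J^*-\tilde J(\pi)=\mathbb E[\tilde w^\pi(s)\,\Gamma^\pi(s)].\tag{1}$$

**Candidates.** The learner has a set $\Theta$ of at most $N$ candidates $\theta=(v_\theta,q_\theta,f_\theta,\pi_\theta)$, and knows constants $V$ and $B\ge1/H$ such that, everywhere,

$$0\le q_\theta(s,a)\le v_\theta(s)\le V,\qquad 1+\gamma v_\theta(s)\le V,\qquad 0\le f_\theta(s,a)\le B,\qquad \tilde v^*(s)-\tilde q^*(s,a)\le V.$$

After clipping the values, $V=H$ is always valid.

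**Realizability.** A *reference pair* $(\pi,w)$ consists of a policy with $\operatorname{supp}(\mu\pi)\subset\operatorname{supp}(\mu\beta)$ and a $\mu$-integrable $w\ge0$ such that $f=w\pi/\beta$ satisfies

$$w(u)\mu(u)\ge\mu(u)/H+\gamma\,\mathbb E[f(s,a)\,\mathbb I\{s'=u\}]\qquad(u\in\mathcal S_\mu).\tag{F}$$

For example, let $\breve w^\pi$ be the truncated visitation weight of such a policy when started from the measure $\breve p^\pi=\mu+\tilde v^\pi\bar\mu/H$, where $\tilde v^\pi$ is its truncated value function. Then (F) holds because $\breve p^\pi\ge\mu$. The functions $\breve w^\pi$ and $\breve f^\pi=\breve w^\pi\pi/\beta$ are the weights used by WMRL.

The errors of $\theta$ relative to a reference pair are

$$\epsilon_f=\|f_\theta-f\|_{1,\mu\beta},\qquad \epsilon_\pi=\mathbb E\big[w(s)\|\pi_\theta(\cdot|s)-\pi(\cdot|s)\|_1\big],\qquad \epsilon_\Gamma=\mathbb E[w(s)\Gamma^\pi(s)]/V,$$

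$$\epsilon_v=\|v_\theta-\tilde v^*\|_{1,\bar\mu}/V,\qquad \epsilon_q=\|q_\theta-\tilde q^*\|_{1,\mu\beta}/V,\qquad \epsilon_q'=\max_{\theta'}\|q_\theta-\tilde q^*\|_{1,\mu\pi_{\theta'}}/V.$$

Define

$$\eta(\theta)=\inf_{(\pi,w)}(\epsilon_f+\epsilon_\pi+\epsilon_\Gamma)+B(\epsilon_v+\epsilon_q)+\epsilon_q'/H,\qquad \eta=\min_\theta\eta(\theta).$$

The problem is *realizable* if $\eta=0$. Proposition A.1 converts the classes of WMRL into candidates and bounds $\eta$ linearly by their approximation errors. In particular, the realizability assumption of WMRL implies ours.

## 4 Coverage Moduli

The coefficient $C$ bounds the visitation of a set by a linear function of its data mass. We allow any concave function.

**Definition 4.1 (Coverage modulus).** *A modulus is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,1]$ that vanishes at $0$ and is constant on $[1,\infty)$. A policy $\pi$ has modulus $\psi$ if $\tilde d^\pi(E)\le\psi(\mu(E))$ for all $E\subset\mathcal S_\mu$. For $t>0$, put*

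$$\mathcal E_\psi(t)=\Big\{\psi(t)^2+t\int_t^\infty\psi'(u)^2\,du\Big\}^{1/2}.\tag{2}$$

This has the form of Holmstedt's (1970) formula for interpolation between $L^1$ and $L^2$. If $\|\tilde w^\pi\|_\infty\le C$ with $C\ge1$, then $\pi$ has modulus $\min\{Ct,1\}$, and $\mathcal E_\psi(t)^2=\min\{Ct,1\}$. Unlike a finite coefficient, a modulus requires no assumption.

**Lemma 4.1.** *Every finite set of policies has a common modulus. For every modulus, $\mathcal E_\psi(t)^2\le2\psi(t)$. Moreover, $\mathcal E_\psi(t)^2/t$ is nonincreasing and tends to $\int_0^\infty(\psi')^2$ as $t\downarrow0$.*

The next lemma shows that one $L^2$ bound on the gap serves all moduli at once.

**Lemma 4.2.** *If $\pi$ has modulus $\psi$ and $\|\Gamma^\pi\|_{2,\mu}\le cV\sqrt t$, then $\tilde J^*-\tilde J(\pi)\le(1+c)V\mathcal E_\psi(t)$.*

Both lemmas are proved in Appendix C.

## 5 Potentials for Worst-Case Offline Reinforcement Learning

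Suppose that $v_\theta(s)$ often exceeds $q_{\theta'}(s,a)$ at the actions of $\pi_\theta$. Then $v_\theta$ overshoots its Bellman target, or $q_{\theta'}$ undershoots its target, or $f_\theta$ violates (F). This section turns that alternative into a test.

### 5.1 A One-Sided Potential

Fix a cutoff $\tau\in(0,1/4]$. For $x,y\in[0,1]$, let

$$\kappa(x,y)=x(2-x)+y(2-y),\qquad \Phi(x,y)=\max_{0\le\lambda\le\tau}\{\lambda(x-y)-\lambda^2\kappa(x,y)\}.\tag{3}$$

Note that $0\le\Phi(x,y)\le\tau x$. Given an ordered pair $(\theta,\theta')$ and a record, put

$$x=\frac{v_\theta(s)}V,\qquad y=\frac{q_{\theta'}(s,a)}V,\qquad \bar x=\frac{r+\gamma v_\theta(s')}V,\qquad \bar y=\frac{r+\gamma v_{\theta'}(s')}V.$$

All four lie in $[0,1]$. Write $\Phi_{\theta\theta'}(s,a)=\Phi(x,y)$. Let $\lambda$ be the maximizer in Eq. (3), taken to be $0$ if $x\le y$. It depends on the record only through $(s,a)$. Define

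$$\alpha_{\theta\theta'}=\lambda\{1-2\lambda(1-x)\}(x-\bar x),\qquad \omega_{\theta\theta'}=\lambda\{1+2\lambda(1-y)\}(\bar y-y),$$

$$D_{\theta\theta'}=\Phi_{\theta\theta'}(s,a)-\gamma\,\Phi_{\theta\theta'}(s',\pi_\theta).$$

These statistics measure overshooting, undershooting and the flow of the potential. To pay for their variances, we pass them through

$$h(u)=u-u^2/9.$$

The curvature of $\kappa$ covers all three payments on every single record.

**Lemma 5.1.** *For every record, $h(\alpha_{\theta\theta'})+h(\omega_{\theta\theta'})+h(-D_{\theta\theta'})\ge0$.*

The proof is in Appendix D.1.

### 5.2 Pairwise Scores

The *score against $\theta$* in its comparison with $\theta'$ is

$$\ell_\tau(\theta;\theta')=f_\theta\,h(\alpha_{\theta\theta'})+f_\theta\,h(-D_{\theta\theta'})+H^{-1}h\big(\Phi_{\theta\theta'}(s,\pi_\theta)\big)+f_{\theta'}\,h(\omega_{\theta'\theta}),\tag{4}$$

where the weights are evaluated at $(s,a)$. Since $h(u)\ge u/2$ on $[0,1]$, applying Lemma 5.1 to both orderings gives

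$$\ell_\tau(\theta;\theta')+\ell_\tau(\theta';\theta)\ge\frac{\Phi_{\theta\theta'}(s,\pi_\theta)+\Phi_{\theta'\theta}(s,\pi_{\theta'})}{2H}.\tag{5}$$

Thus two candidates that disagree cannot both have small scores. On the other hand, an accurate candidate has a small mean score even before the quadratic terms are subtracted.

**Lemma 5.2.** *For all $\theta,\theta'\in\Theta$,*

$$\mathbb E\big[f_\theta\alpha_{\theta\theta'}-f_\theta D_{\theta\theta'}+H^{-1}\Phi_{\theta\theta'}(s,\pi_\theta)+f_{\theta'}\omega_{\theta'\theta}\big]\le4\tau\eta(\theta).$$

*Proof (sketch).* The Bellman equation controls the first and last terms, and (F) controls the middle two. Although (F) says nothing outside $\mathcal S_\mu$, an exact candidate has $v_\theta=0$ there, so the potential vanishes. The full proof is in Appendix D.2. □

## 6 Worst-Case Tournament Reinforcement Learning

### 6.1 Policy Selection

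Let $K=\lceil\log_2(2n)\rceil$. For $1\le k\le K$, put $\tau_k=2^{-k-1}$ and $L_k=\ln\{5k(k+1)N/\delta\}$. WTRL returns the policy of a candidate minimizing

$$\hat{\mathcal L}(\theta)=\max_{\theta'\in\Theta}\ \max_{1\le k\le K}\ \frac1{\tau_k}\Big\{\hat{\mathbb E}\,\ell_{\tau_k}(\theta;\theta')-\frac{36BL_k}n\Big\}.\tag{6}$$

It uses no information about coverage or about $\eta$. Denote the optimization error by $\hat\epsilon(\theta)=\hat{\mathcal L}(\theta)-\min_{\theta'}\hat{\mathcal L}(\theta')$.

### 6.2 The Suboptimality Bound

**Theorem 6.1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$, where $\varepsilon=\eta+\hat\epsilon(\theta)$.*

*(i) For every modulus $\psi$ of $\pi_\theta$,*

$$\tilde J^*-\tilde J(\pi_\theta)\le52\,V\,\mathcal E_\psi\Big(\frac{BH\ln(10N/\delta)}n+H\varepsilon\Big).$$

*(ii) For every finite $C\ge\max\{1,\|\tilde w^{\pi_\theta}\|_\infty\}$,*

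$$\tilde J^*-\tilde J(\pi_\theta)\le72\,V\sqrt{\frac{CBHL_K}n}+18\,CHV\varepsilon.$$

*Proof (sketch).* By Lemma 5.2 and the offsets in $h$, the best candidate has empirical scores at most $4\tau_k\eta+36BL_k/n$. Eq. (5) then bounds the potential between that candidate and $\theta$, and the potential dominates a Huber loss of $\Gamma^{\pi_\theta}$. The largest cutoff gives the $L^2$ bound required by Lemma 4.2. A cutoff matched to $C$ gives (ii). See Appendix E.1 for the full proof. □

By Lemma 4.1, WTRL is therefore consistent on every realizable problem, whether or not $C$ is finite.

### 6.3 The Lower Bound

The lower bound holds under the original realizability assumption of WMRL, which is recalled in Appendix A.

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let*

$$2\le V\le H,\qquad B\ge100,\qquad N\ge300H^2,\qquad 0<\delta\le1/16,\qquad n\ge1,\tag{7}$$

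*and let $\psi$ be any modulus with $\psi(1/16)=1$. There are classes $\mathcal V,\Theta_0,\Xi$ with $|\mathcal V||\Theta_0||\Xi|\le N$ and scale factors at most $B$ and $V$, and a family of pairs $(\mathcal M,\beta)$ with common finite $\mathcal S,\mathcal A$ and common $p_0,\mu$, such that in every member:*

*(a) the realizability assumption of WMRL holds, with an optimal policy $\pi^*$;*

*(b) $\mu\beta$ has full support, and every policy has modulus $\psi$;*

*(c) $\tilde d^{\pi^*}\pi^*\le132\,\mu\beta$.*

*Yet the output $\hat\pi$ of any possibly randomized learner satisfies, on some member and with probability greater than $\delta$,*

$$\tilde J^*-\tilde J(\hat\pi)\ge c\,V\min\Big\{\frac1H,\ \mathcal E_\psi\Big(\frac{BH\ln(N/\delta)}n\Big)\Big\}.$$

The output need not be a candidate policy. The normalization $\psi(1/16)=1$ does not restrict the shape: if $\psi(1)=1$, then $t\mapsto\psi(16t)$ satisfies it, and $\mathcal E_\psi$ grows by at most a factor of $4$ by Lemma 4.1.

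*Proof (sketch).* An action consists of a key and a sign. The optimal policy uses a master key that the data do not reveal. Without it, the learner enters a region whose coverage follows $\psi$ and stays there for order $H$ steps. It pays for each wrong sign, and the signs can be learned only from actions logged with probability of order $1/(BH)$. See Appendix E.2 for the full proof. □

### 6.4 Sample Complexity Analysis

**Corollary 6.1.** *Assume Eq. (7) and $\psi(1/16)=1$. Over realizable problems whose candidate policies have modulus $\psi$, the smallest suboptimality that can be guaranteed with probability $1-\delta$ is, up to absolute constants,*

$$V\min\big\{1/H,\ \mathcal E_\psi\big(BH\ln(N/\delta)/n\big)\big\}.$$

*In particular, over problems with $\max_\theta\|\tilde w^{\pi_\theta}\|_\infty\le C$, where $C\ge16$, the minimax sample complexity for $\epsilon<cV/H$ is*

$$\Theta\Big(\frac{CBHV^2}{\epsilon^2}\ln\frac N\delta\Big).$$

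*Proof.* Realizability gives $\tilde v^*\le V$ and hence $\tilde J^*\le V/H$. Theorem 6.1(i) gives the other upper bound, since $\ln(10N/\delta)\le2\ln(N/\delta)$ and $\mathcal E_\psi(ut)\le\sqrt u\,\mathcal E_\psi(t)$ for $u\ge1$ by Lemma 4.1. The lower bound follows from Theorem 6.2 and Proposition A.1. For the last claim, take $\psi(t)=\min\{Ct,1\}$. □

Two consequences are worth noting. First, by Lemma 4.1, the minimax rate is $O(n^{-1/2})$ **if and only if** $\int(\psi')^2<\infty$, so bounded weights $\tilde w^\pi$ are not necessary. For $\psi(t)=\min\{1,(16t)^p\}$ with $0<p\le1$, the rate is $n^{-1/2}$ if $p>1/2$, $\sqrt{\ln n/n}$ if $p=1/2$, and $n^{-p}$ if $p<1/2$.

Second, letting $C$ grow with $n$ in Theorem 6.2 keeps the error constant while (c) continues to hold. Hence, under these realizability assumptions, no bound that is independent of $|\mathcal S|$ can vanish with $n$ and depend on coverage only through $B$ and the coefficient of $\pi^*$.

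## 7 Conclusion

We have characterized the minimax error of worst-case offline RL under single-policy realizability for every coverage modulus, without logarithmic slack.

The results are statistical. The objective (6) compares all pairs of candidates, and we give no efficient way to optimize it over large classes. Infinite classes must first be replaced by finite covers. The lower bound uses an unknown behavior policy and $N\ge300H^2$, and we do not claim that the approximation term is optimal.

## A Additional Discussion on Table 1

WMRL uses a class $\mathcal V$ of nonnegative value functions, a class $\Xi$ for the advantage $\tilde\xi^*=\tilde q^*-\tilde v^*$, and a class $\Theta_0$ of triples $(f,w,\pi')$ with $f\ge0$. Its scale factors are as follows.

- $B$ bounds every $f$. We enlarge it to $1/H$ if necessary, which never happens under realizability because $\breve w^\pi\ge1/H$.
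- $V$ bounds $\|v\|_\infty$, $1+\gamma\|v\|_\infty$, $\|\xi\|_\infty$ and $\|\tilde\xi^*\|_\infty$.
- $B_{\mathcal W}$ bounds $\max\{w,1/H\}$, and $B_\Pi$ bounds $\pi'/\pi_0$ for a fixed policy $\pi_0$.

Its approximation errors are $\epsilon_{\mathcal V}=\min_v\|v-\tilde v^*\|_{1,\bar\mu}$, $\epsilon_\Xi=\min_\xi\|\xi-\tilde\xi^*\|_{1,\mu(\beta+\pi_0)}$, and

$$\epsilon_{\Theta_0}=\min\Big\{V\big(\|f-\breve f^\pi\|_{1,\mu\beta}+\|w-\breve w^\pi\|_{1,\mu}+B_{\mathcal W}\,\mathbb E\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1\big)+\tfrac2H\|\tilde v^*-\tilde v^\pi\|_{1,\bar\mu}\Big\}.$$

The last minimum is over $\Theta_0$ and over policies with $\operatorname{supp}(\mu\pi)\subset\operatorname{supp}(\mu\beta)$. The realizability assumption of WMRL is that all three errors vanish.

Under that assumption, Corollary 6.3 of Miyaguchi (2024) gives the sample size $B_{\rm all}^2C^2H^2\epsilon^{-2}\ln(N/\delta)$, with a factor $B_{\rm all}\ge BV$ for the smallest valid $B$ and $V$. Without it, Corollary 6.2 there has the additional term

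$$CH\big\{(2+3B)\varepsilon_{\rm app,V}+3\epsilon_{\Theta_0}+(B+B_\Pi/H)\epsilon_\Xi\big\},\qquad \varepsilon_{\rm app,V}\ge H\sqrt{2(2+B)\epsilon_{\mathcal V}}.$$

The corresponding term in Theorem 6.1(ii) is $18CHV\eta$, which the next proposition bounds.

**Proposition A.1.** *For each $v\in\mathcal V$, $\xi\in\Xi$ and $(f,w,\pi')\in\Theta_0$, form the candidate $(v,q,f,\pi')$, where $q(s,a)$ is $v(s)+\xi(s,a)$ clipped to $[0,v(s)]$. There are at most $|\mathcal V||\Theta_0||\Xi|$ candidates, and*

$$V\eta\le5B\epsilon_{\mathcal V}+2\epsilon_{\Theta_0}+(B+B_\Pi/H)\epsilon_\Xi.$$

*Proof.* Take the minimizers above and the reference pair $(\pi,\breve w^\pi)$. Since $\breve w^\pi\le B_{\mathcal W}+|w-\breve w^\pi|$,

$$\epsilon_\pi\le B_{\mathcal W}\,\mathbb E\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1+2\|w-\breve w^\pi\|_{1,\mu}.$$

Eq. (1) with the initial measure $\breve p^\pi\le2\bar\mu$ gives $V\epsilon_\Gamma\le(2/H)\|\tilde v^*-\tilde v^\pi\|_{1,\bar\mu}$. Thus $V(\epsilon_f+\epsilon_\pi+\epsilon_\Gamma)\le2\epsilon_{\Theta_0}$.

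Clipping is nonexpansive and moves $\tilde q^*$ by at most $|v-\tilde v^*|$, so $|q-\tilde q^*|\le2|v-\tilde v^*|+|\xi-\tilde\xi^*|$. Hence $V\epsilon_q\le2\epsilon_{\mathcal V}+\epsilon_\Xi$ and $V\epsilon_q'\le2\epsilon_{\mathcal V}+B_\Pi\epsilon_\Xi$. Sum these bounds, using $V\epsilon_v=\epsilon_{\mathcal V}$ and $1/H\le B$. □

## B Concentration with Offsets

**Lemma B.1.** *Let $f\in[0,b]$ and $u\in[-1,1]$ be functions of a record, and let $L>0$. With probability at least $1-e^{-L}$,*

$$\hat{\mathbb E}[f\,h(u)]\le\mathbb E[fu]+9bL/n.$$

*Proof.* Put $Z=fu/(9b)$, so $|Z|\le1/9$. Since $f\le b$, we have $fh(u)/(9b)\le Z-Z^2\le\ln(1+Z)$. By independence, $\exp\{n\hat{\mathbb E}[fh(u)]/(9b)\}$ has mean at most $(1+\mathbb EZ)^n\le e^{n\mathbb EZ}$. Apply Markov's inequality. □

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

For a finite set of policies, let

$$\psi(t)=\inf_{c\ge0}\Big\{ct+\max_\pi\mathbb E(\tilde w^\pi(s)-c)_+\Big\}.$$

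This function is concave and nondecreasing. By integrability, $\psi(t)\to\psi(0)=0$ as $t\downarrow0$. For $t\ge1$, it equals $\max_\pi\mathbb E\tilde w^\pi(s)\le1$. Finally, $\tilde d^\pi(E)\le c\mu(E)+\mathbb E(\tilde w^\pi(s)-c)_+$ for every $c$. So $\psi$ is a common modulus.

For any modulus, concavity gives $t\int_t^\infty(\psi')^2\le t\psi'(t+)\le\psi(t)$, and therefore $\mathcal E_\psi(t)^2\le2\psi(t)$. For $t<t'$, the Cauchy–Schwarz inequality gives

$$\frac{\psi(t')^2}{t'}\le\frac{\psi(t)^2}t+\frac{(\psi(t')-\psi(t))^2}{t'-t}\le\frac{\psi(t)^2}t+\int_t^{t'}(\psi')^2,$$

which is the claimed monotonicity. The limit follows from $\int_t^\infty(\psi')^2\le\mathcal E_\psi(t)^2/t\le\int_0^\infty(\psi')^2$. □

### C.2 Proof of Lemma 4.2

Let $g=\Gamma^\pi/V\in[0,1]$, and let $g^\downarrow$ be its decreasing rearrangement under $\mu$. By Eq. (1) and Fubini's theorem,

$$\frac{\tilde J^*-\tilde J(\pi)}V=\int_0^1\tilde d^\pi(g>u)\,du\le\int_0^1\psi(\mu(g>u))\,du=\int_0^\infty g^\downarrow\psi'.$$

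The integral over $[0,t]$ is at most $\psi(t)$. The remainder is at most $\|g\|_{2,\mu}\{\int_t^\infty(\psi')^2\}^{1/2}\le c\,\mathcal E_\psi(t)$. □

## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

We drop the subscripts. Put $x'=v_\theta(s')/V$, $y'=v_{\theta'}(s')/V$, $e=x-\bar x$ and $e'=\bar y-y$.

The function $\kappa$ is nondecreasing in each argument, and $q_{\theta'}\le v_{\theta'}$. Using the current $\lambda$ as a feasible point of Eq. (3) at the next state, we obtain

$$\Phi_{\theta\theta'}(s',\pi_\theta)\ge\lambda(x'-y')-\lambda^2\kappa(x',y').$$

Since $\kappa$ is also concave with $\kappa(0,0)=0$, we have $\gamma\kappa(x',y')\le\kappa(\gamma x',\gamma y')\le\kappa(\bar x,\bar y)$. Moreover, $\gamma(x'-y')=\bar x-\bar y$. Therefore

$$\begin{aligned}D&\le\lambda(e+e')-\lambda^2\{\kappa(x,y)-\kappa(\bar x,\bar y)\}\\&=\lambda(e+e')-\lambda^2\{2(1-x)e+e^2-2(1-y)e'+e'^2\}\\&=\alpha+\omega-\lambda^2(e^2+e'^2).\end{aligned}$$

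As $\lambda\le1/4$, we have $|\alpha|\le\frac32\lambda|e|\le\frac38$ and $|\omega|\le\frac32\lambda|e'|\le\frac38$. Hence

$$D\le Z:=\alpha\big(1-\tfrac49\alpha\big)+\omega\big(1-\tfrac49\omega\big),\qquad Z^2\le2\big(\tfrac76\big)^2(\alpha^2+\omega^2)\le3(\alpha^2+\omega^2).$$

Now $-Z\le-D\le1/4$, and $h$ is increasing on $(-\infty,9/2]$. Thus

$$h(-D)\ge-Z-Z^2/9\ge-\alpha-\omega+\tfrac19(\alpha^2+\omega^2)=-h(\alpha)-h(\omega).\qquad\square$$

### D.2 Proof of Lemma 5.2

Fix a reference pair $(\pi,w)$ with $f=w\pi/\beta$, and write $\Delta=v_\theta-\tilde v^*$.

*First term.* The multiplier in $\alpha_{\theta\theta'}$ lies in $[0,\tau]$. Given $(s,a)$, its residual has mean

$$V^{-1}\big\{\tilde v^*(s)-\tilde q^*(s,a)+\Delta(s)-\gamma\mathbb E[\Delta(s')\,|\,s,a]\big\}.$$

Since $0\le\tilde v^*-\tilde q^*\le V$, we get $\mathbb E[f_\theta\alpha_{\theta\theta'}]\le\tau(\epsilon_\Gamma+\epsilon_f+B\epsilon_v)$.

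*Last term.* The multiplier in $\omega_{\theta'\theta}$ lies in $[0,3\tau/2]$. Its residual has conditional mean

$$V^{-1}\big\{\tilde q^*(s,a)-q_\theta(s,a)+\gamma\mathbb E[\Delta(s')\,|\,s,a]\big\}.$$

Hence $\mathbb E[f_{\theta'}\omega_{\theta'\theta}]\le\frac32\tau B(\epsilon_q+\epsilon_v)$.

*Middle terms.* Put $\phi(s)=\Phi_{\theta\theta'}(s,\pi_\theta)\in[0,\tau]$. Multiply (F) by $\phi(u)$ and sum over $\mathcal S_\mu$:

$$H^{-1}\mathbb E\phi(s)+\gamma\mathbb E[f\phi(s')\mathbb I\{s'\in\mathcal S_\mu\}]\le\mathbb E[w(s)\phi(s)]\le\mathbb E[f\,\Phi_{\theta\theta'}(s,a)]+\tau\epsilon_\pi.$$

Outside $\mathcal S_\mu$, we have $\phi\le\tau v_\theta/V=\tau|\Delta|/V$. Using $f\le|f-f_\theta|+B$,

$$\gamma\mathbb E[f\phi(s')\mathbb I\{s'\notin\mathcal S_\mu\}]\le\tau(\epsilon_f+B\epsilon_v).$$

Add these two inequalities and replace $f$ by $f_\theta$. The replacement costs at most $\tau\epsilon_f$ because $|D_{\theta\theta'}|\le\tau$. This gives

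$$\mathbb E[-f_\theta D_{\theta\theta'}+H^{-1}\phi(s)]\le\tau(2\epsilon_f+\epsilon_\pi+B\epsilon_v).$$

Sum the three bounds and take the infimum over reference pairs. □

## E Proofs of Section 6

### E.1 Proof of Theorem 6.1

Fix $\theta_\circ$ with $\eta(\theta_\circ)=\eta$. For each $\theta$ and $k$, use the cutoff $\tau_k$ and set

$$\Psi(s)=\Phi_{\theta\theta_\circ}(s,\pi_\theta)+\Phi_{\theta_\circ\theta}(s,\pi_{\theta_\circ})\in[0,1/2].$$

**Concentration.** Apply Lemma B.1 with $L=L_k$ five times: to each of the four terms of $\ell_{\tau_k}(\theta_\circ;\theta)$ with $b=B$, and to $u=-\Psi$ with $f=b=1$. Over all $\theta$ and $k$, the failure probability is at most $\sum_k5Ne^{-L_k}\le\delta$. On the remaining event, Lemma 5.2 and $h(-\Psi)\ge-\frac{19}{18}\Psi$ give

$$\hat{\mathcal L}(\theta_\circ)\le4\eta,\qquad \mathbb E\Psi\le\tfrac{19}{18}\hat{\mathbb E}\Psi+9L_k/n.\tag{8}$$

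It follows that $\hat{\mathcal L}(\theta)\le4\eta+\hat\epsilon(\theta)$. By Eqs. (5) and (6),

$$\hat{\mathbb E}\Psi\le2H\big\{72BL_k/n+\tau_k(8\eta+\hat\epsilon(\theta))\big\}.\tag{9}$$

**From the potential to the gap.** Let $\varphi_k(u)=\max_{0\le\lambda\le\tau_k}(\lambda u-2\lambda^2)$. This function is convex, nondecreasing and $\tau_k$-Lipschitz. Since $\kappa\le2$, we have $\varphi_k(x-y)\le\Phi(x,y)$.

For any actions $a,a'$, the inequality $q_\theta(s,a')\le v_\theta(s)$ gives

$$\tilde v^*(s)-\tilde q^*(s,a)\le\{v_\theta(s)-q_{\theta_\circ}(s,a)\}+\{v_{\theta_\circ}(s)-q_\theta(s,a')\}+|v_{\theta_\circ}-\tilde v^*|(s)+|q_{\theta_\circ}-\tilde q^*|(s,a).$$

Divide by $2V$, apply $\varphi_k$, and average over $s\sim\mu$, $a\sim\pi_\theta$ and $a'\sim\pi_{\theta_\circ}$. The errors of $\theta_\circ$ satisfy $\epsilon_v+\epsilon_q'\le H\eta$. With $g=\Gamma^{\pi_\theta}/V$, Jensen's inequality and Eqs. (8) and (9) yield

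$$\mathbb E\,\varphi_k(g(s)/2)\le\tfrac12\mathbb E\Psi+\tfrac12\tau_kH\eta\le81BHL_k/n+9H\tau_k\varepsilon,\tag{10}$$

where we also used $BH\ge1$.

**Part (i).** For $k=1$, we have $\varphi_1(g/2)=g^2/32$. Thus Eq. (10) gives $\|g\|_{2,\mu}^2\le51^2(BHL_1/n+H\varepsilon)$. Apply Lemma 4.2.

**Part (ii).** Write $\tilde w=\tilde w^{\pi_\theta}$. Taking $\lambda=\tau_k\tilde w/C$ in the definition of $\varphi_k$ gives

$$\tilde wg\le(2C/\tau_k)\,\varphi_k(g/2)+4\tau_k\tilde w.$$

Put $u=\sqrt{CBHL_K/n}\ge n^{-1/2}$. By Eqs. (1) and (10),

$$\{\tilde J^*-\tilde J(\pi_\theta)\}/V\le162u^2/\tau_k+4\tau_k+18CH\varepsilon.$$

If $4.5u>1/4$, the claim is trivial because the left side is at most $1$. Otherwise some $\tau_k$ lies in $[4.5u,9u]$, since $\tau_K\le1/(4n)$. For that $k$, the first two terms sum to at most $72u$. □

### E.2 Proof of Theorem 6.2

**Step 1: Discretizing the modulus.** Let $t=\min\{1/16,\ BH\ln(N/\delta)/n\}$. Since $\mathcal E_\psi=1$ on $[1/16,\infty)$, it suffices to prove the bound with $\mathcal E_\psi(t)$.

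Partition $[0,1/16]$ into finitely many consecutive intervals, the first being $[0,t]$. Let $\mu_i$ be their lengths and $p_i$ the increments of $\psi$. Then $\sum_ip_i=1$, and $p_i/\mu_i$ is nonincreasing. Since $\psi'$ is bounded and monotone on $[t,1/16]$, a sufficiently fine partition satisfies

$$\mathcal E_0^2:=t\sum_ip_i^2/\mu_i\ge\mathcal E_\psi(t)^2/2.$$

With $c_1=1/50$, put

$$g_i=c_1\min\Big\{1,\frac1{H\mathcal E_0}\Big\}\frac{tp_i}{\mu_i\mathcal E_0}.$$

As $\mu_1=t$ and $\mathcal E_0\ge p_1$, we have

$$0\le g_i\le c_1,\qquad \sum_i\mu_ig_i^2\le c_1^2t,\qquad \bar g:=\sum_ip_ig_i=c_1\min\{\mathcal E_0,1/H\}.\tag{11}$$

Let $A=\lceil16H\rceil$. Then $32\le A\le16.5H$ and $A^2\le N$. If $N\ge1/\delta$, let $m\ge1$ be the largest integer with $A8^m\le N$. Otherwise let $m=1$. Finally, choose an integer $M\ge2nH$ and a number $0<\zeta\le\min_i\mu_i$ such that $n\zeta+n^2/M\le\delta/10$.

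**Step 2: The family.** An action is a pair $(k,e)$ of a *key* $k\in[A]$ and a *sign* $e\in\{+,-\}$. The states are listed below, with $j\in[m]$. The distribution $\mu$ is uniform within each set.

| States | Number | Mass under $\mu$ |
|---|---|---|
| Entrance $\mathcal X$ | $M$ | $1/4$ |
| Room $\mathcal Y_{ij}$ | $M$ for each $(i,j)$ | $\mu_i/m$ |
| Test states $z_{ij}^+,z_{ij}^-$ | 2 for each $(i,j)$ | $\mu_i/m$ each |
| Absorbing states $\mathsf{win},\mathsf{lose}$ | 2 | $9/32$ each |

Let $p_0$ be uniform on $\mathcal X$. Let $\mathcal Y=\bigcup_{i,j}\mathcal Y_{ij}$, and let $P$ be the distribution giving mass $p_i/(mM)$ to each state of $\mathcal Y_{ij}$. Put $\rho=(V-1)/(H-1)\le1$, so that $V/2\le\rho H\le V$ and $1+\gamma\rho H=V$. The reward is $\rho$ at $\mathsf{win}$, $0$ at $\mathsf{lose}$ and $\rho/2$ elsewhere.

A member of the family is indexed by signs $\sigma\in\{+,-\}^m$, a master key $k^*$, and a spare key $b(s)\ne k^*$ for each $s\in\mathcal X\cup\mathcal Y$. A key *opens* $s$ if it equals $k^*$ or $b(s)$. The action $(k,e)$ has the following effect.

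- At $s\in\mathcal X$, an opening key leads to $\mathsf{win}$ or $\mathsf{lose}$ with equal probability. Any other key does the same with probability $2/3$, and draws the next state from $P$ with probability $1/3$.
- At $s\in\mathcal Y_{ij}$, an opening key leads to $z_{ij}^e$. Any other key leads to $\mathsf{lose}$ with probability $2\gamma g_i\mathbb I\{e\ne\sigma_j\}$, and otherwise draws the next state from $P$.
- At $z_{ij}^{e'}$, the action $a_1=(1,+)$ leads to $\mathsf{win}$ with probability $1/2-g_i\mathbb I\{e'\ne\sigma_j\}$, and to $\mathsf{lose}$ otherwise. All other actions lead to $\mathsf{lose}$.

On $\mathcal X\cup\mathcal Y$, the behavior policy picks a uniform sign and an independent key. With probability $\zeta$, the key is uniform. Otherwise it is $k^*$ with probability $1/A$ and $b(s)$ with probability $1-1/A$. At test states, $\beta$ picks $a_1$ with probability $6/(BH)$ and is otherwise uniform on the remaining actions. At absorbing states it is uniform. Thus $\mu\beta$ has full support, and truncation has no effect.

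**Step 3: Realizability.** Substitution in the Bellman optimality equation shows that $\tilde v^*=\rho H/2$ on $\mathcal X\cup\mathcal Y$, that every action is optimal on $\mathcal X$, and that

$$\tilde v^*(z_{ij}^e)=\rho H\big(\tfrac12-\gamma g_i\mathbb I\{e\ne\sigma_j\}\big),\qquad \tilde q^*(s,(k,e))=\rho H\big(\tfrac12-\gamma^2g_i\mathbb I\{e\ne\sigma_j\}\big)\quad(s\in\mathcal Y_{ij}).\tag{12}$$

The second formula holds whether or not $k$ opens $s$. Hence $\tilde v^*$ and $\tilde\xi^*$ depend only on $\sigma$.

Let $\pi^*$ play $(k^*,+)$ on $\mathcal X$, $(k^*,\sigma_j)$ on $\mathcal Y_{ij}$, $a_1$ at test states, and uniformly at absorbing states. It is optimal at every state.

On $\mathcal X\cup\mathcal Y$, we have $\beta((k^*,e)|s)=1/(2A)$, and the logged key opens $s$ with probability $1-\zeta(1-2/A)$. So $\mu'$ does not depend on the keys, and $(\breve f^{\pi^*},\breve w^{\pi^*},\pi^*)$ depends only on $(\sigma,k^*)$. Let $\mathcal V,\Xi,\Theta_0$ collect these objects over the family. Then (a) holds, the product of the cardinalities is at most $A8^m\le N$, and $V$ is a valid scale factor.

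To bound the weights, note that $\mu'=0$ on $\mathcal X$, $\mu'\le\zeta P\le\mu$ on $\mathcal Y$, and $\mu'\le\mu$ at test states. So $\breve p^{\pi^*}\le3\mu$ on all these states, and its total mass is at most $3$. The policy $\pi^*$ never moves into $\mathcal X\cup\mathcal Y$. Therefore $\breve w^{\pi^*}$ is at most $3/H$ on $\mathcal X\cup\mathcal Y$, at most $6/H$ at test states, and at most $11$ at absorbing states. The corresponding bounds on $\breve f^{\pi^*}$ are $6A/H\le99$, $B$ and $11$.

From $p_0$, the policy $\pi^*$ visits only $\mathcal X$ and the absorbing states. Its state-action density ratio there is at most $8A/H\le132$ and $2$, respectively. This proves (c).

**Step 4: The modulus.** Fix any policy $\pi$. Let $o_{\mathcal X}$ and $o_{\mathcal Y}$ be its probabilities of choosing an opening key at $s\sim p_0$ and $s\sim P$, respectively. Every transition into $\mathcal Y$ draws from $P$. So the process leaves $\mathcal Y$ with the same probability $l\le o_{\mathcal Y}+2\bar g$ at each step, and

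$$\tilde d^\pi=\tilde d^\pi(\mathcal Y)\,P\ \text{ on }\mathcal Y,\qquad \tilde d^\pi(\mathcal Y)=\frac{\gamma(1-o_{\mathcal X})}{3(1+\gamma Hl)}\le\frac13.\tag{13}$$

Let $E\subset\mathcal S$ have mass $u=\mu(E)$. If $u\ge1/16$, then $\psi(u)=1$ and there is nothing to prove. Otherwise $E$ contains no absorbing state, and $\psi(u)\ge16u$ by concavity. We bound the three parts of $E$.

- The entrance contributes at most $4u\le\psi(u)/4$.
- The densities $p_i/\mu_i$ are nonincreasing. So any subset of $\mathcal Y$ with $\mu$-mass at most $u$ has $P$-mass at most the piecewise linear interpolant of $\psi$ at $u$, which is at most $\psi(u)$. The rooms therefore contribute at most $\psi(u)/3$.
- We have $\tilde d^\pi(z_{ij}^+)+\tilde d^\pi(z_{ij}^-)\le\tilde d^\pi(\mathcal Y_{ij})$. The rooms having a test state in $E$ have total $\mu$-mass at most $u$. The test states therefore contribute at most $\psi(u)/3$.

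The sum is at most $\psi(u)$, which proves (b).

**Step 5: The loss.** Define

$$W_j(\pi,\sigma_j)=\sum_i\frac{p_ig_i}{\bar gM}\sum_{s\in\mathcal Y_{ij}}\pi(e\ne\sigma_j\,|\,s),\qquad W=\frac1m\sum_jW_j.$$

Each $W_j$ lies in $[0,1]$, and flipping $\sigma_j$ replaces it by $1-W_j$. Put $o=o_{\mathcal X}+o_{\mathcal Y}$. If $o\le1/H$, then $\gamma\ge1/2$ and Eqs. (11) and (13) give $\tilde d^\pi(\mathcal Y)\ge1/36$. By Eqs. (1) and (12),

$$o\le1/H\quad\Longrightarrow\quad\tilde J^*-\tilde J(\pi)\ge\tilde d^\pi(\mathcal Y)\,\gamma^2\rho H\bar g\,W\ge V\bar gW/288.\tag{14}$$

**Step 6: The keys stay hidden.** Draw $\sigma$ and $k^*$ uniformly and independently, and then draw the spare keys independently and uniformly from $[A]\setminus\{k^*\}$. We compare the resulting experiment with an idealized one.

Let $Q_\sigma$ be the law of a record, modified so that on $\mathcal X\cup\mathcal Y$ the action is uniform and every key opens. This law depends only on $\sigma$. In the idealized experiment, draw $(\sigma,k^*,b')$ from the prior and the data from $Q_\sigma^n$. If a state $s\in\mathcal X\cup\mathcal Y$ is the first component of exactly one record, and the logged key is not $k^*$, let $b(s)$ be that key. Otherwise let $b(s)=b'(s)$.

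Suppose that $\zeta=0$, and condition on $\sigma$, $k^*$ and the first components of the records, with no repetition in $\mathcal X\cup\mathcal Y$. At each sampled state of $\mathcal X\cup\mathcal Y$ and for each $k\ne k^*$, both experiments give

$$\Pr\{\text{logged key}=k^*,\ b(s)=k\}=\frac1{A(A-1)},\qquad \Pr\{\text{logged key}=b(s)=k\}=\frac1A,$$

independently across states. The logged key opens the state in both experiments, so the transitions also agree. A repetition has probability at most $n^2/M$, and restoring $\zeta$ changes the law by at most $n\zeta$. Hence the two joint laws of $(\sigma,k^*,b)$ and the data are within $\delta/10$ in total variation.

In the idealized experiment, $(k^*,b')$ is independent of $(\sigma,\hat\pi)$. Under $(k^*,b')$, a fixed key opens a fixed state with probability $2/A$. Given $(\sigma,\hat\pi)$, the value of $o$ computed with $b'$ therefore has mean $4/A\le1/(4H)$. By Markov's inequality, it is at most $1/(2H)$ with probability at least $1/2$. Replacing $b'$ by $b$ affects at most $n$ states and changes $o$ by at most $n/M\le1/(2H)$. Consequently,

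$$\Pr\{o\le1/H,\ W\ge1/8\}\ge\tfrac12\Pr\nolimits_{\rm ideal}\{W\ge1/8\}-\delta/10.\tag{15}$$

**Step 7: The signs cannot be learned.** Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then $Q_\sigma$ and $Q_{\sigma'}$ differ only at the pairs $(z_{ij}^\pm,a_1)$. For $g\le1/4$, the two KL divergences between Bernoulli laws with means $1/2$ and $1/2-g$ sum to $g\ln\frac{1+2g}{1-2g}\le8g^2$. By Eq. (11),

$$\mathrm{KL}(Q_\sigma^n\|Q_{\sigma'}^n)\le n\sum_i\frac{\mu_i}m\cdot\frac6{BH}\cdot8g_i^2\le\frac{48c_1^2\ln(N/\delta)}m.\tag{16}$$

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle–Huber inequality $Q(E)+Q'(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ (Tsybakov, 2009, Chapter 2).

*Case $N\ge1/\delta$.* Maximality of $m$ gives $8^{2m}\ge8^{m+1}>N/A\ge\sqrt N$, so $\ln(N/\delta)\le17m$. The divergence in Eq. (16) is then at most $1/2$, and so is the total variation. Pairing $\sigma$ with $\sigma'$ shows that each $W_j$ has mean at least $(1-\mathrm{TV})/2\ge1/4$ in the idealized experiment. Since $W\le1$, we get $\Pr_{\rm ideal}\{W\ge1/8\}\ge1/7$. The right side of Eq. (15) is at least $1/14-\delta/10>\delta$.

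*Case $N<1/\delta$.* Here $m=1$ and $\delta<1/1200$. The divergence in Eq. (16) is at most $\frac12\ln(1/\delta)$, so $\Pr_{\rm ideal}\{W\ge1/2\}\ge\sqrt\delta/4$. The right side of Eq. (15) is at least $\sqrt\delta/8-\delta/10>\delta$.

In both cases, Eqs. (11) and (14) show that, with probability greater than $\delta$ under the prior,

$$\tilde J^*-\tilde J(\hat\pi)\ge\frac{V\bar g}{2304}\ge\frac{c_1}{2304\sqrt2}\,V\min\{1/H,\ \mathcal E_\psi(t)\}.$$

The same therefore holds for some member of the family. □
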